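\documentclass[11pt,letterpaper]{article}
\usepackage[textwidth=6.5in,textheight=8.5in,centering]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\V}{\mathcal V}
\newcommand{\Vsc}{\mathcal V_{\mathrm{sc}}}
\newcommand{\D}{\mathcal D}
\title{How many surrogate assessments does efficient causal survival inference need?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Continuous monitoring of a surrogate improves the precision of causal survival effects, but in practice the surrogate is assessed only a few times. We determine how much efficiency this costs. Suppose that the current value of the surrogate carries its prognostic information, and let $L$ be the cumulative censoring hazard. We show that $M$ assessments with a random starting point, together with one at censoring, retain an explicit fraction $\eta_1(L/M)\approx1-L^2/(12M^2)$ of the efficiency of continuous monitoring, whatever the surrogate process. No prospective design can guarantee more than $\eta_1\{L/(M+1)\}$, even if it is adaptive and tailored to the true law. If either the random start or the assessment at censoring is dropped, the loss is of order $1/M$. With censoring probability one half, two routine assessments guarantee $99\%$ efficiency, whereas a fixed schedule needs $68$. For every smooth illness--death law, Markov or not, we also obtain the exact leading term of the smallest possible loss. A doubly robust estimator attains the guarantee to leading order.
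\end{abstract}

\section{Introduction}

When overall survival is censored, intermediate events such as recurrence can recover part of the lost information. Death can be ascertained from registries, but recurrence must be detected by a scan or an assay, each of which has a cost and burdens the patient. An investigator therefore needs to know how many assessments to plan and when to make them. The decision is made before the relation between the surrogate and survival is known.

The use of auxiliary information for censored outcomes is well developed \citep{rr92,fs94,mt96,ptc14}, with the observation scheme taken as given. \citet{mukhin26} quantify the gain from a continuously observed recurrence time. The closest work to ours is that of \citet{du26}, who let continuous monitoring stop at a common cutoff and express the gain from postponing it in terms of the joint law of recurrence and death. They list general multistate processes and patient-specific schedules as open directions. Neither paper optimizes over monitoring schemes or allows recurrence to go undetected between visits.

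The spacing of visits has been studied in parametric multistate models \citep{ln15,zcl18}. For hazard regression, sampling $m$ covariate values per event typically loses a fraction of order $1/m$ of the information \citep{gz09,dempsey22}. Our problem is different because the surrogate is auxiliary and its law is unrestricted. Randomized intermittent assessment makes the missingness nonmonotone, and the efficient influence function generally has no closed form.

We nevertheless determine the best possible efficiency guarantee, to within one assessment per patient, for every number of assessments and every censoring hazard satisfying overlap. The design that achieves it depends only on the censoring law. It spaces visits equally in cumulative censoring hazard, shifts them by a random amount, and assesses each censored patient on leaving the study. The guarantee covers all Markov surrogates, of any dimension and without smoothness conditions. The converse holds already for Markov illness--death processes and applies to all prospective history-dependent designs. The random shift and the exit assessment are both needed: with only one of them the loss is of first order in the spacing, and with both it is of second order. We then prove the same dichotomy, with exact constants, at each smooth illness--death law, Markov or not, and construct a doubly robust estimator.

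Several of our tools are classical. A random shift underlies systematic sampling \citep{mm44}, dithered quantization \citep{roberts62,gs93} and randomized geometric rounding \citep{gk98}. Square-root and cube-root spacing rules appear in inspection theory \citep{keller74} and quantization \citep{pd51}. Our contribution is to apply random rounding to the inverse censoring weight in the martingale form of the influence function, and to prove that the result cannot be materially improved by any design or regular estimator.

\section{Setup and notation}

\subsection{Notation}

Let $A\in\{0,1\}$ be the treatment, $X$ the baseline covariates, and $B=(X,A)$. Let $T$ and $C$ be the death and censoring times. For $u<T$, let $Z(u)$ be the result that an assessment at time $u$ would give, where $Z$ is a measurable process with values in a standard Borel space. The full data are $F=(B,T,Z)$. For a fixed horizon $t$, the estimand is $\theta=\pr\{T(1)>t\}-\pr\{T(0)>t\}$, where $T(a)$ is the potential death time. Put
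\[
\xi=I(T>t),\qquad U=T\wedge C\wedge t,\qquad J=I(C<T\wedge t).
\]
Write $\mu(B)=E(\xi\mid B)$, $e_a(X)=\pr(A=a\mid X)$ and $\kappa=(2A-1)/e_A(X)$. Given $B$, the censoring time has hazard $\lambda_C$, cumulative hazard $\Lambda$ and survival function $G$. Let $w=1/G$, and let $L$ be the essential supremum of $\Lambda(t)$ over $B$. We usually suppress dependence on $B$.

Let $Q(u)$ be the conditional mean of $\xi$ given $B$ and the complete history of the surrogate and vital status up to $u$. We assume that this martingale is right-continuous with $Q(0)=\mu$, so that any baseline reading is part of $X$. Note that $Q(t)=\xi$. Define a measure $\nu$ by $\nu(0,u]=E\{Q(u)^2\mid B\}-\mu^2$. The prediction from the current reading alone is
\[
Q^*(u)=I(T>u)\,q\{u,Z(u),B\},\qquad q(u,z,B)=\pr\{T>t\mid T>u,Z(u)=z,B\}.
\]

A \emph{design} makes routine assessments before $U$. It chooses each time from $B$, external random numbers and the results of earlier assessments. It may also include an \emph{exit assessment}, which records $Z(C)$ when $J=1$. No assessment is made at death. The data $O_d$ under design $d$ consist of $B$, the censored death time, the random numbers and the assessment results. We consider three classes, each with at most $M\ge1$ routine assessments per patient:
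\begin{itemize}
\item $\D_1(M)$, all designs with an exit assessment;
\item $\D_0(M)$, all designs without one;
\item $\D_{\mathrm f}(M)$, fixed schedules, whose routine times are functions of $B$, with or without an exit assessment.
\end{itemize}

\subsection{Assumptions and identification}

\begin{assumption}[Unconfoundedness]\label{a1}
$T=T(A)$, and $T(a)\perp A\mid X$ for $a=0,1$.
\end{assumption}
\begin{assumption}[Independent censoring]\label{a2}
$C\perp(T,Z)\mid B$, and assessments do not affect $(T,Z,C)$.
\end{assumption}
\begin{assumption}[Overlap]\label{a3}
For some $c_0>0$, $e_a(X)\ge c_0$ and $c_0\le\lambda_C\le1/c_0$ on $[0,t]$.
\end{assumption}
\begin{assumption}[Sufficient readings]\label{a4}
$Q(u)=Q^*(u)$ almost surely for each $u\in(0,t)$.
\end{assumption}

Assumptions~\ref{a1}--\ref{a3} parallel those of \citet{du26} and identify $\theta=E\{\mu(X,1)-\mu(X,0)\}$ under every design. Assumption~\ref{a4} holds whenever the surrogate and vital status are jointly Markov given $B$. This includes Markov multistate models, recurrent-event counts and diffusion biomarkers; the illness--death case is Assumption~3.1 of \citet{mukhin26}. It also holds for an arbitrary process if an assessment ascertains the past history, such as the date of recurrence. We use it only as a property of the true law, and never to restrict the model.

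The law of $F$ is left unrestricted, with influence function $\psi_F=\mu(X,1)-\mu(X,0)-\theta+\kappa(\xi-\mu)$. A full-data score $h$ induces the observed score $E(h\mid O_d)$. The semiparametric efficiency bound of design $d$ is therefore
\begin{equation}\label{bound}
\V_d=\sup_h\frac{\{E(\psi_Fh)\}^2}{E\{E(h\mid O_d)^2\}},
\end{equation}
over bounded mean-zero functions $h$ of $F$ \citep[Ch.~25]{vdv98}. Since the likelihood factorizes, the bound is the same whether or not $G$ is known.

\section{Semiparametric efficiency analysis}

\subsection{Continuous monitoring}

Our benchmark is the shared-censoring scheme, whose data $O_{\mathrm{sc}}$ include the whole path of $Z$ up to $U$. Its efficient influence function is
\begin{equation}\label{eif}
\psi=\mu(X,1)-\mu(X,0)-\theta+\kappa(\varphi-\mu),\qquad
\varphi=w(U)Q(U)-\int_0^UQ\,dw;
\end{equation}
see \citet{rr92}, \citet{vr03} and, for recurrence, Corollary~1 of \citet{du26}. That is, $E(\psi\mid F)=\psi_F$, and $\psi$ is an $L_2$ limit of scores $E(h\mid O_{\mathrm{sc}})$. Integration by parts gives
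\begin{equation}\label{mart}
\varphi-\mu=\int_0^tI(u\le C)\,w(u)\,dQ(u),
\end{equation}
so the efficiency bound is
\begin{equation}\label{vsc}
\Vsc=\var\{\mu(X,1)-\mu(X,0)\}+E\Big(\kappa^2\int_0^tw\,d\nu\Big).
\end{equation}
We call $\Vsc/\V_d$ the efficiency of $d$. The next result bounds it without computing the efficient influence function of $d$.

\begin{proposition}\label{prop}
Under Assumptions~\ref{a1}--\ref{a3}, the following hold for every design $d$.
\begin{enumerate}
\item[(a)] If $\tilde\psi$ is a possibly randomized function of $O_d$ with $E(\tilde\psi\mid F)=\psi_F$, then $\V_d\le E(\tilde\psi^2)$.
\item[(b)] $\V_d\ge\Vsc+E\{\var(\psi\mid O_d)\}$.
\end{enumerate}
\end{proposition}

\subsection{Intermittent monitoring}

Equation~\eqref{mart} requires the whole path only because the weight $w$ varies continuously. If the weight is constant between visits, the integral becomes a sum of increments of $Q$, which are observed under Assumption~\ref{a4}. A step function cannot equal $w$, but a random step function can equal $w$ on average.

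Draw $\zeta\sim\mathrm{Unif}(0,1)$ independently for each patient, and put
\begin{equation}\label{sched}
\delta=\Lambda(t)/M,\qquad x_j=(j-1+\zeta)\delta\quad(j=0,\ldots,M+1).
\end{equation}
The \emph{shifted schedule} makes its routine assessments at $\Lambda^{-1}(x_1),\ldots,\Lambda^{-1}(x_M)$. Define
\begin{align*}
\eta_0(\delta)&=\frac{\delta}{e^\delta-1}=1-\frac\delta2+O(\delta^2),\\
\eta_1(\delta)&=\frac{\delta}{e^\delta-1}+\frac1\delta\int_0^\delta\frac{y^2}{e^y-1}\,dy=1-\frac{\delta^2}{12}+O(\delta^3).
\end{align*}
By an illness--death law we mean one with $Z(u)=I(R\le u)$, where $R$ is the recurrence time and $R=\infty$ if death comes first. The following theorem is our main result.

\begin{theorem}\label{main}
Fix any law of $(B,C)$, and suppose that Assumptions~\ref{a1}--\ref{a3} hold.
\begin{enumerate}
\item[(a)] For every surrogate process satisfying Assumption~\ref{a4}, the shifted schedule with an exit assessment has
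\[
\V_d\le\frac{\Vsc}{\eta_1(L/M)}.
\]
Conversely, for every $\gamma>0$ there is a Markov illness--death law under which
\[
\sup_{d\in\D_1(M)}\frac{\Vsc}{\V_d}\le\eta_1\Big(\frac L{M+1}\Big)+\gamma .
\]
\item[(b)] Without an exit assessment, both statements hold with $\eta_0$ and $\D_0(M)$ in place of $\eta_1$ and $\D_1(M)$, the converse provided that $L\le M+1$.
\item[(c)] There is a fixed schedule with $\V_d\le e^{L/(M+1)}\Vsc$ for every process satisfying Assumption~\ref{a4}. Conversely, for every $d\in\D_{\mathrm f}(M)$ and $\gamma>0$ there is a Markov illness--death law under which $\Vsc/\V_d\le e^{-L/(M+1)}+\gamma$.
\end{enumerate}
\end{theorem}

In parts (a) and (b), a single law defeats all designs. Thus, with one extra visit, the shifted schedule matches the best guarantee available to an investigator who knows the true law and adapts to each patient's history. The best guaranteed losses in the three classes are asymptotic to
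\[
\frac{L^2}{12M^2},\qquad\frac{L}{2M},\qquad\frac LM .
\]

The guarantees are attained by explicit weights. Let $Y=\Lambda(C)$ if $J=1$, and otherwise let $Y$ be $\Lambda(U)$ plus an independent standard exponential variable. Put $\omega(x,y)=(y-x)/(e^{-x}-e^{-y})$. For $x_j<\Lambda(u)\le x_{j+1}$, define
\begin{equation}\label{weights}
k_1(u)=I\{\Lambda(u)\le Y\}\frac{\omega(x_j,x_{j+1}\wedge Y)}{\eta_1(\delta)},\qquad
k_0(u)=I(x_{j+1}<Y)\,e^{x_{j+1}}.
\end{equation}
The proof shows that replacing $I(u\le C)w(u)$ in \eqref{mart} by $k_i(u)$ multiplies the conditional variance given $B$ by exactly $1/\eta_i(\delta)$, whatever the martingale $Q$. Neither the schedule nor the weights involve $\xi$. For a Markov surrogate, the same proof therefore gives the same guarantee for every survival probability up to $t$ and for the restricted mean.

\begin{corollary}\label{cor}
Under the conditions of Theorem~\ref{main}, the following bounds hold for the worst-case efficiency over Markov illness--death laws.
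\begin{enumerate}
\item[(a)] If $C$ is known at entry and designs in $\D_1(M)$ may also depend on it, the efficiency is at most $1-e^{-L}L^2/\{12(M+1)^2\}$.
\item[(b)] If $G$ does not depend on $B$, continuous monitoring up to a cutoff $b<t$ has efficiency at most $G(t)/G(b)$.
\end{enumerate}
\end{corollary}

Advance knowledge of the censoring time thus cannot improve the order $M^{-2}$. Part (b) concerns the scheme of \citet{du26}: to guarantee $99\%$ efficiency, it must continue until almost all censoring has occurred.

\subsection{Efficiency comparison at a given law}

Theorem~\ref{main} concerns the worst case. We now show that the same orders hold at individual laws, and we drop Assumption~\ref{a4}. Consider the illness--death model of \citet{du26}, with recurrence hazard $\lambda_{01}(u)$, direct death hazard $\lambda_{02}(u)$, and death hazard $\lambda_{12}(u\mid r)$ after recurrence at $r$. An assessment reveals only whether recurrence has occurred. Given $B$, let
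\[
\pi(u)=\pr(R\wedge T>u),\qquad q_0(u)=\pr(T>t\mid R\wedge T>u),\qquad
q_1(u,r)=e^{-\int_u^t\lambda_{12}(v\mid r)\,dv}.
\]
On $\{R<U\}$ we have $\varphi=g(R)$, where for $r\le U$
\[
g(r)=I(U=t)w(t)+Jw(U)q_1(U,r)-\int_0^rq_0\,dw-\int_r^Uq_1(u,r)\,dw(u).
\]
Put $\Delta(r)=q_1(r,r)-q_0(r)$, and define
\begin{align*}
a_0(r)&=\kappa^2\pi(r)\lambda_{01}(r)\,w'(r)\,\Delta(r)^2,\\
a_1(r)&=\kappa^2\pi(r)\lambda_{01}(r)\,G(r)\,E\{g'(r)^2\mid R=r,C>r,B\}.
\end{align*}

\begin{theorem}\label{local}
Suppose that Assumptions~\ref{a1}--\ref{a3} hold. Suppose also that $\lambda_{01},\lambda_{02},\lambda_{12},\lambda_C$ and their time derivatives up to order two are continuous and bounded uniformly in $B$. Then, as $M\to\infty$,
\begin{align}
M\Big(\inf_{d\in\D_0(M)}\V_d-\Vsc\Big)&\longrightarrow\frac12E\Big\{\Big(\int_0^ta_0^{1/2}\,dr\Big)^2\Big\},\label{lim0}\\
M^2\Big(\inf_{d\in\D_1(M)}\V_d-\Vsc\Big)&\longrightarrow\frac1{12}E\Big\{\Big(\int_0^ta_1^{1/3}\,dr\Big)^3\Big\}.\label{lim1}
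\end{align}
If $\lambda_{01}>0$ on $(0,t)$, adding an exit assessment to a fixed schedule leaves its efficiency bound exactly unchanged, and \eqref{lim0} also holds for $\D_{\mathrm f}(M)$.
\end{theorem}

The limits are approached by visit densities proportional to $a_0^{1/2}$ and $a_1^{1/3}$, the latter with a random shift. In the Markov case $g'=w'\Delta$, so $a_1=\lambda_Ca_0$. The last statement explains why randomization is needed. A reading taken at a censoring time is useful only if it can be compared with readings taken at the same time from patients who remain in the study. A fixed schedule provides no such readings.

\section{Doubly robust estimation}

\subsection{Estimator construction}

The censoring hazard may be unknown when the study is planned. Let $\lambda^\circ$ be a planning hazard, depending on $(u,B)$ and bounded away from zero and infinity. Form the shifted schedule $v_1<\cdots<v_M$ from its cumulative hazard $\Lambda^\circ$, so that now $\delta=\Lambda^\circ(t)/M$, and include an exit assessment. Put $v_0=0$ and $v_{M+1}=t$.

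Let $\tilde e_a,\tilde\lambda,\tilde\mu,\tilde q$ be bounded working functions, with $\tilde e_a$ bounded away from zero. They induce $\tilde\kappa$, $\tilde w$ and $\tilde Q(u)=I(T>u)\tilde q\{u,Z(u),B\}$, where we set $\tilde Q(0)=\tilde\mu$ and $\tilde Q(t)=\xi$. Define
\[
W_0=\frac{\delta e^{\zeta\delta}}{e^\delta-1},\qquad
W_j=W_{j-1}+\delta\,\frac{\tilde\lambda(v_j)\tilde w(v_j)}{\lambda^\circ(v_j)}\quad(j=1,\ldots,M),
\]
and the estimating function
\begin{equation}\label{estfun}
\tilde\phi=\tilde\mu(X,1)-\tilde\mu(X,0)+\tilde\kappa\sum_{j=0}^MW_j\{\tilde Q(v_{j+1}\wedge U)-\tilde Q(v_j\wedge U)\}.
\end{equation}
It involves the surrogate only at the assessment times.

\subsection{Double robustness}

\begin{theorem}\label{dr}
Under Assumptions~\ref{a1}--\ref{a3}, for every $M$ and every planning hazard,
\[
E(\tilde\phi)-\theta=E\{(\tilde\kappa-\kappa)(\mu-\tilde\mu)\}
+E\Big\{\tilde\kappa\int_0^tG\tilde w\,(\tilde Q-Q^*)(\lambda_C-\tilde\lambda)\,du\Big\}.
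\]
Hence $\tilde\phi$ is unbiased if either $(\tilde\mu,\tilde q)$ or $(\tilde e_a,\tilde\lambda)$ is correct.
\end{theorem}

There is no discretization bias, even when $M=1$.

\subsection{Cross-fitted estimation}

Split $n$ independent patients into a fixed number of folds of nearly equal size. Evaluate \eqref{estfun} on each fold with nuisance functions estimated from the other folds, and let $\hat\theta$ be the overall average \citep{cc18}. Let $\|\cdot\|$ denote the $L_2$ norm over a new patient and, for functions of time, over $[0,t]$.

\begin{theorem}\label{an}
Suppose that Assumptions~\ref{a1}--\ref{a3} hold. In each fold, let the estimators be uniformly bounded, with $\hat e_a$ bounded away from zero. Suppose that each of the four norms below is $o_p(1)$ and that
\[
\|\hat e_1-e_1\|\,\|\hat\mu-\mu\|+\|\hat\lambda-\lambda_C\|\,\|\hat Q-Q^*\|=o_p(n^{-1/2}).
\]
Then $n^{1/2}(\hat\theta-\theta)\to N(0,\sigma^2)$ in distribution, and the sample variance of the estimating functions is consistent for $\sigma^2$. Under Assumption~\ref{a4}, the following also hold.
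\begin{enumerate}
\item[(a)] If $\lambda^\circ=\lambda_C$, then $\sigma^2\le\Vsc\,\{L/(2M)\}\coth\{L/(2M)\}$.
\item[(b)] Suppose that $\Lambda^\circ(t)\le L^\circ$, and that the initial value and total variation of $\lambda_Cw/\lambda^\circ$ on $[0,t]$ sum to at most $c_1$, almost surely. Then $\sigma^2\le\Vsc\{1+(1+c_1)^2(L^\circ/M)^2\}$.
\end{enumerate}
\end{theorem}

The factor in (a) is $1+L^2/(12M^2)+O(M^{-4})$, which agrees with Theorem~\ref{main}(a) to leading order. By (b), a wrong planning hazard preserves the order $M^{-2}$.

\section{Numerical illustration}

Table~\ref{tab} evaluates the formulas in Theorem~\ref{main}; no simulation is involved. When $G(t)=1/2$, a guarantee of $99\%$ efficiency requires $68$ routine assessments on a fixed schedule, and at least $34$ under any design without an exit assessment. The shifted schedule with an exit assessment achieves it with two. With a correct planning hazard, the doubly robust estimator has efficiency at least $96.1\%$ for $M=1$ and $99.0\%$ for $M=2$.

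\begin{table}[ht]
\centering
\caption{Guaranteed efficiency, in percent, relative to continuous monitoring. Each range runs from the guarantee of the shifted schedule to the upper bound for all designs in the class.}\label{tab}
\begin{tabular}{ccccc}
\toprule
$G(t)$&$M$&Best fixed schedule&No exit assessment&With exit assessment\\
\midrule
$1/2$&1&70.71&69.31--83.67&96.65--99.08\\
&2&79.37&83.67--88.89&99.08--99.58\\
&4&87.06&91.59--93.23&99.76--99.85\\
\addlinespace
$1/4$&1&50.00&46.21--69.31&88.93--96.65\\
&2&63.00&69.31--78.67&96.65--98.42\\
&4&75.79&83.67--86.78&99.08--99.40\\
\bottomrule
\end{tabular}
\end{table}

For scale, \citet{du26} estimate that ten years of continuous monitoring reduce the variance by $26.1\%$ in a breast cancer cohort. In a study with a gain of that size, $G(t)\ge1/2$ and sufficient readings, one routine assessment and an exit assessment would reduce it by at least $23.5\%$.

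\section{Discussion}

With sufficient readings, the number of assessments needed to guarantee a given efficiency is governed by the amount of censoring alone. It does not depend on the length of follow-up or on how quickly the surrogate changes. Some questions remain. Theorem~\ref{main}(a) and (b) leave a gap of one assessment. When censoring times are known at entry, we have found the order of the optimal loss but not its constant. Theorem~\ref{local} concerns efficiency bounds, and we have not studied nuisance estimation for its estimating functions. Finally, exit assessments are natural at study closure or withdrawal but impossible for patients who vanish. A study with both kinds of censoring lies between parts (a) and (b) of Theorem~\ref{main}.

\appendix
\section{Supplementary material: proofs}

\subsection{Proof of Proposition~\ref{prop}}

For (a), $E(\psi_Fh)=E(\tilde\psi h)=E\{\tilde\psi E(h\mid O_d)\}$, and the Cauchy--Schwarz inequality applies in \eqref{bound}.

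For (b), choose $h_m$ with $E(h_m\mid O_{\mathrm{sc}})\to\psi$ in $L_2$. Then $E(\psi_Fh_m)=E(\psi h_m)\to\Vsc$. Since $O_d$ is a function of $O_{\mathrm{sc}}$ and independent random numbers, $E(h_m\mid O_d)\to E(\psi\mid O_d)$. With $D=E\{\var(\psi\mid O_d)\}$, we obtain $\V_d\ge\Vsc^2/(\Vsc-D)\ge\Vsc+D$. \qed

\subsection{Two lemmas}

For a step function $k$ equal to $c_j$ on $(u_j,u_{j+1}]$, write $\int k\,df=\sum_jc_j\{f(u_{j+1})-f(u_j)\}$.

\begin{lemma}\label{step}
Let $k$ be a bounded random step function on $(0,t]$ with a bounded number of steps. Suppose that $k$ is independent of $F$ given $B$ and that $E\{k(u)\mid B\}=1$ for all $u$. Then
\[
E\Big(\int k\,dQ\Bigm|F\Big)=\xi-\mu,\qquad
E\Big\{\Big(\int k\,dQ\Big)^2\Bigm|B\Big\}=\int E(k^2\mid B)\,d\nu .
\]
\end{lemma}
\begin{proof}
For deterministic bounded measurable $f$, the map $f\mapsto E(\int k\,df\mid B)$ is integration against a finite signed measure on $[0,t]$. Its total mass is zero, and it gives mass $E\{k(u)\mid B\}=1$ to $[u,t]$ for every $u>0$. The map is therefore $f(t)-f(0)$. Applying this to the path of $Q$ proves the first identity. The second follows on conditioning on $k$, since martingale increments are orthogonal.
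\end{proof}

Put $H_i(y)=y\eta_i(y)$, so that $H_0(y)=y^2/(e^y-1)$ and $H_1(y)=H_0(y)+\int_0^yH_0$. If $Y'$ is standard exponential, then
\begin{equation}\label{H1}
H_1(\delta)=E\Big\{\frac{(Y'\wedge\delta)^2}{1-e^{-(Y'\wedge\delta)}}\Big\}.
\end{equation}

\begin{lemma}\label{conc}
The functions $\eta_0$ and $\eta_1$ are nonincreasing and at most one. If $y_0,\ldots,y_M\ge0$ sum to $\ell$, then $\sum_jH_1(y_j)\le\ell\,\eta_1\{\ell/(M+1)\}$. The same holds for $H_0$ and $\eta_0$ if $\ell\le M+1$.
\end{lemma}
\begin{proof}
The partial fraction expansion of $\coth$ gives
\[
H_0(y)=y-\frac{y^2}2+2\sum_{m\ge1}\frac{y^3}{y^2+(2\pi m)^2}.
\]
The first derivative of $y^3/(y^2+c^2)$ lies in $[0,3y^2/c^2]$, and the second is at most $6y/c^2$. Since $\sum_m(2\pi m)^{-2}=1/24$,
\[
1-y\le H_0'(y)\le1-y+y^2/4,\qquad H_0''(y)\le-1+y/2 .
\]
Hence $H_0''\le0$ and $H_1''=H_0'+H_0''\le0$ on $[0,2]$.

For $y\ge2$, put $z=e^{-y}$, so that $H_0=\sum_{m\ge1}y^2z^m$. Each term is decreasing in $y$, and
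\[
H_1''(y)=\sum_{m\ge1}z^m\{m(m-1)y^2-(4m-2)y+2\}\le-2z+\frac{2y^2z^2}{(1-z)^3}<0,
\]
because $y^2z\le4e^{-2}<(1-e^{-2})^3$. Thus $H_1$ is concave, with $H_1(0)=0$ and $H_1'(0)=1$, which proves the claims for $H_1$ and $\eta_1$. Clearly $\eta_0$ decreases from one. The tangent to $H_0$ at a point of $[0,1]$ has nonnegative slope. It lies above $H_0$ on $[0,2]$ by concavity, and beyond $2$ because $H_0$ decreases there. Summing the tangent inequality at $\ell/(M+1)$ finishes the proof.
\end{proof}

\subsection{Proof of the guarantees in Theorem~\ref{main}}

By Assumption~\ref{a2} and lack of memory, $Y$ is standard exponential and independent of $(F,\zeta)$. The weights \eqref{weights} are therefore independent of $F$ given $B$, and they are bounded. The sum $\int k_0\,dQ$ involves $Q$ only at zero, at routine assessments that take place, and at times when $\xi$ is already known. The sum $\int k_1\,dQ$ also involves $Q(C)$ when $J=1$. By Assumption~\ref{a4}, both are computable under the respective designs.

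Condition on $B$, fix $u$, and put $x=\Lambda(u)$. The grid point preceding $x$ is $x-s$, where $s$ is uniform on $(0,\delta)$. Put $\beta(y)=y/(1-e^{-y})$ and $S=Y'\wedge\delta$. Given $Y\ge x$, which has probability $e^{-x}$, the factor $\omega$ in $k_1(u)$ is distributed as $e^{x-s}\beta\{(s+Y')\wedge\delta\}$. For $s<\delta$ and any bounded $f$, lack of memory gives
\[
e^{-s}E\,f\{(s+Y')\wedge\delta\}=E\{f(S)I(S>s)\}.
\]
Using \eqref{H1}, we find
\begin{align*}
\eta_1(\delta)\,E\{k_1(u)\}&=\delta^{-1}E\Big\{\beta(S)\int_0^Sds\Big\}=\eta_1(\delta),\\
\eta_1(\delta)^2E\{k_1(u)^2\}&=e^x\delta^{-1}E\Big\{\beta(S)^2\int_0^Se^{-s}ds\Big\}=e^x\eta_1(\delta).
\end{align*}
Likewise $E\{k_0(u)\}=1$ and $E\{k_0(u)^2\}=E(e^{x-s+\delta})=e^x/\eta_0(\delta)$. So $k_i$ has mean one and second moment $w/\eta_i(\delta)$.

By Lemma~\ref{step}, $\tilde\psi=\mu(X,1)-\mu(X,0)-\theta+\kappa\int k_i\,dQ$ satisfies $E(\tilde\psi\mid F)=\psi_F$ and
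\[
E(\tilde\psi^2)=\var\{\mu(X,1)-\mu(X,0)\}+E\Big\{\frac{\kappa^2}{\eta_i(\delta)}\int w\,d\nu\Big\}.
\]
Proposition~\ref{prop}(a), Lemma~\ref{conc} and \eqref{vsc} give the guarantees in (a) and (b). For (c), use $k_0$ with the fixed grid $x_j=j\Lambda(t)/(M+1)$. Its mean is one and its second moment is at most $we^{L/(M+1)}$. \qed

\subsection{Proof of the converses in Theorem~\ref{main} and of Corollary~\ref{cor}}

\emph{A family of laws.} Fix $\ell\in(0,L)$, and put $\kappa_\ell=\kappa I\{\Lambda(t)>\ell\}$, so that $E(\kappa_\ell^2)>0$. Patients with $\Lambda(t)\le\ell$ never recur. For the others, let $\rho=\Lambda(R)$ have subdensity $\epsilon f$ on $(0,\ell)$, where $f$ is bounded, may depend on $B$, and has $\int f\le1$. With the remaining probability there is no recurrence, and we put $\rho=\infty$. Patients who recur die at an independent uniform time on $(\Lambda^{-1}(\ell),t)$. All others survive beyond $t$. This is a Markov illness--death law with $\xi=I(\rho=\infty)$.

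All remainders below are as $\epsilon\to0$ and are uniform over designs. Since $E\{Q(u)^2\mid B\}=\mu^2/\pr(R>u\mid B)$ and $\mu=1-O(\epsilon)$, equation \eqref{vsc} gives
\begin{equation}\label{l1}
\Vsc=\epsilon E\Big\{\kappa_\ell^2\int e^xf(x)\,dx\Big\}+O(\epsilon^2).
\end{equation}
For a bounded function $\chi\ge0$ with $\chi(\infty)=0$, take the score $h=-\kappa_\ell[\chi(\rho)-E\{\chi(\rho)\mid B\}]$. Then
\begin{equation}\label{l2}
E(\psi_Fh)=\epsilon E\Big(\kappa_\ell^2\int\chi f\Big)+O(\epsilon^2).
\end{equation}

\emph{The information of an arbitrary design.} Assessments after the first positive result are uninformative, and all earlier results are negative. Given $B$ and the random numbers, an adaptive design thus reduces to a list of at most $M$ times. Add a free assessment at $\Lambda^{-1}(\ell)$, which can only increase the information. Anything observed later is conditionally independent of $\rho$.

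On the hazard scale, the listed times below $\ell$ divide $(0,\ell)$ into at most $M+1$ gaps. A gap $(x,x']$ yields a \emph{cell} $I$ in which a recurrence would be located. With an exit assessment the cell is $(x,x'\wedge Y]$, provided that $Y>x$. Without one it is $(x,x']$, provided that $Y>x'$. Given the cells, recurrence is located in $I$ with probability $\epsilon\int_If$, and the conditional mean of $\chi(\rho)$ is then $\int_I\chi f/\int_If$. If no recurrence is found, that conditional mean is $O(\epsilon)$. Bounding a variance by a second moment gives
\begin{equation}\label{l3}
E\{E(h\mid O_d)^2\}\le\epsilon E\Big\{\kappa_\ell^2\sum_I\frac{(\int_I\chi f)^2}{\int_If}\Big\}+O(\epsilon^2),
\end{equation}
where cells with $\int_If=0$ are omitted.

\emph{Parts (a) and (b).} Take $f(x)=e^{-x}$ and $\chi(x)=e^x$ on $(0,\ell)$. Both integrals in \eqref{l1} and \eqref{l2} equal $\ell$. A cell $(x,x+y]$ contributes $e^xy^2/(1-e^{-y})$ to the sum in \eqref{l3}. Averaging over $Y$, a gap of length $y$ contributes $H_1(y)$ with an exit assessment, by \eqref{H1}, and $H_0(y)$ without one. Lemma~\ref{conc} and \eqref{bound} yield
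\[
\sup_{d\in\D_i(M)}\Vsc/\V_d\le\eta_i\{\ell/(M+1)\}+O(\epsilon).
\]
Take $\ell$ close to $L$, and then $\epsilon$ small.

\emph{Part (c).} Let $(x,x']$ be the first longest gap of the fixed schedule. It is a function of $B$, and $x'-x\ge\ell/(M+1)$. For small $\alpha>0$, let $f=(1-\alpha)/\alpha$ on $(x,x+\alpha)$, $f=1$ on $(x'-\alpha,x')$, and $f=0$ elsewhere. Let $\chi=e^{x'}/\alpha$ on $(x'-\alpha,x')$ and $\chi=0$ elsewhere. Then $\int\chi f=e^{x'}$.

The sum in \eqref{l3} vanishes when $Y<x'-\alpha$ and is at most $e^{2x'}$ otherwise. Its mean given $B$ is thus at most $e^{x'+\alpha}$. The integral in \eqref{l1} is at most $e^{x'}\{e^{\alpha-\ell/(M+1)}+\alpha\}$. Therefore
\[
\Vsc/\V_d\le e^\alpha\{e^{\alpha-\ell/(M+1)}+\alpha\}+O(\epsilon).
\]
Let $\epsilon\to0$, $\alpha\to0$ and $\ell\to L$ in turn. The same argument with the gap $(\Lambda(b),\ell]$ proves Corollary~\ref{cor}(b).

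\emph{Corollary~\ref{cor}(a).} Inequality \eqref{l3} remains valid when the list depends on $C$, because $C$ is independent of $\rho$ given $B$. Take $f$ and $\chi$ as in (a). The contribution of a cell $(x,x+y]$ falls short of the integral of $\chi$ over that cell by
\[
e^x\,\frac{2\cosh y-2-y^2}{1-e^{-y}}\ge\frac{y^3}{12}.
\]
The cells partition $(0,\ell\wedge Y]$, and $E\int_0^{\ell\wedge Y}e^x\,dx=\ell$. On $\{Y>\ell\}$ the total shortfall is at least $\ell^3/\{12(M+1)^2\}$. The sum in \eqref{l3} thus has mean at most $\ell-e^{-\ell}\ell^3/\{12(M+1)^2\}$, and we conclude as before. \qed

\subsection{Proof of Theorem~\ref{local}}

We work conditionally on $B$. Constants $c$ and remainders are uniform in $B$. Write $g(\infty)$ for the value of $\varphi$ when there is no recurrence before $U$, so that
\begin{equation}\label{jump}
g(U)-g(\infty)=Jw(U)\Delta(U).
\end{equation}
Let $f(r;U,J)$ be the joint subdensity of $(R,U,J)$ on $\{R<U\}$, where the dominating measure for $U$ is Lebesgue measure plus an atom at $t$. By the smoothness assumption, $f$, $g'$, $a_0$ and $a_1$ are bounded and Lipschitz in $r$, and $\pi$ is bounded away from zero.

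\emph{Lower bounds.} We bound $E\{\kappa^2\var(\varphi\mid O_d)\}$ from below and apply Proposition~\ref{prop}(b). As above, given its random numbers a design is a list of at most $M$ times. Add $N=\lfloor M^{1/2}\rfloor$ equally spaced times, which cannot increase this quantity. There are now at most $M+N+1$ gaps $I=(v,v']$, each of length $|I|\le t/N$.

With an exit assessment, reveal in addition whether $R<U$, and consider the event $\{R\in I,\ U\ge v'\}$. On it the data give only $(U,J)$ and the fact that $R\in I$. For each $(U,J)$,
\[
\min_z\int_I\{g(r)-z\}^2f(r;U,J)\,dr\ge\big(\inf_If\big)\big(\inf_Ig'^2\big)\frac{|I|^3}{12}.
\]
Multiply by $\kappa^2$ and integrate over $(U,J)$. By the Lipschitz bounds, the gap contributes at least
\[
\sup_I(a_1-c/N)_+\frac{|I|^3}{12}\ge\frac1{12}\Big\{\int_I(a_1-c/N)_+^{1/3}\Big\}^3 .
\]
By convexity, the sum over gaps is at least $\{\int_0^t(a_1-c/N)_+^{1/3}\}^3/\{12(M+N+1)^2\}$. Bounded convergence gives the lower bound in \eqref{lim1}.

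Without an exit assessment, consider a patient censored at $u\in I$ with no recurrence by $v$. The data do not show whether $R\in(v,u]$. Apart from the common factor $\lambda_C(u)G(u)$, no recurrence has mass $\pi(u)$, and recurrence at $r\in(v,u]$ has density $f_u(r)=\pi(u)\lambda_{01}(u)+O(|I|)$. Write the variance as half the mean squared difference of two independent copies, and keep only pairs in which exactly one has recurred. Total mass times conditional variance is then at least
\[
\frac{\pi(u)}{\pi(u)+\int_v^uf_u}\int_v^u\{g(r)-g(\infty)\}^2f_u(r)\,dr .
\]
By \eqref{jump}, $g(r)-g(\infty)=w(u)\Delta(u)+O(|I|)$. Multiply by $\kappa^2\lambda_CG$ and integrate over $u\in I$. The gap contributes at least $\sup_I(a_0-c/N)_+|I|^2/2$. The sum over gaps is at least $\{\int_0^t(a_0-c/N)_+^{1/2}\}^2/\{2(M+N+1)\}$, which gives the lower bound in \eqref{lim0}.

\emph{Upper bound in \eqref{lim0}.} Fix $\alpha>0$. Let $p\propto(a_0+\alpha)^{1/2}$ be a probability density on $[0,t]$, and assess at its quantiles $j/(M+1)$ for $j=1,\ldots,M$. Put $\bar Q(u)=q_0(u)$ until recurrence is detected, and $\bar Q(u)=q_1(u,v)$ after detection at $v$. With $M_C(u)=JI(U\le u)-\Lambda(u\wedge U)$, define the observable quantity
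\[
\bar\varphi=(1-J)w(U)\xi+\int w\bar Q\,dM_C=\varphi+\int w(\bar Q-Q)\,dM_C .
\]
The variable $\kappa(\bar\varphi-\varphi)$ is a function of $O_{\mathrm{sc}}$ with mean zero given $F$. It is orthogonal to all scores, and hence to $\psi$. Proposition~\ref{prop}(a) gives
\[
\V_d-\Vsc\le E\Big\{\kappa^2\int_0^{T\wedge t}(\bar Q-Q)^2\,dw\Big\}.
\]
Detected recurrences contribute $O(M^{-2})$. If $v(u)$ is the last assessment time before $u$, or zero if there is none, undetected recurrences contribute
\[
E\int_0^t\{a_0(u)+O(M^{-1})\}\{u-v(u)\}\,du=\frac1{2M}E\int_0^t\frac{a_0}p\,du+O(M^{-2}).
\]
Since $\int a_0/p\le\{\int(a_0+\alpha)^{1/2}\}^2$, letting $M\to\infty$ and then $\alpha\to0$ proves \eqref{lim0}.

\emph{Upper bound in \eqref{lim1}.} Let $p\propto(a_1+\alpha)^{1/3}$ have distribution function $P$. Use $N$ equally spaced fixed times, an exit assessment, and $m=M-N$ random times given by $P(v_j)=(j-1+\zeta)/m$. Put $\varrho=g'/(mp)$ and
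\[
s(u)=\#\{j:v_j\le u\}-mP(u)+\zeta-\tfrac12 .
\]
For each $u$, $s(u)$ is uniform on $(-1/2,1/2)$. If a fixed or exit assessment is positive, let $K=1$ and let $\tau$ be the first such time. Otherwise let $K=0$ and $\tau=U$. Neither $K$ nor $\tau$ depends on $\zeta$. The quantity
\[
\bar\varphi=K\{g(\tau)+\varrho(\tau)s(\tau)\}+(1-K)g(\infty)-\sum_{v_j<\tau}\varrho(v_j)Z(v_j)
\]
is observable, and equals $\varphi$ if $R\ge U$. If $R<U$ and $K=0$, then $J=0$, so $g(\infty)=g(\tau)$ by \eqref{jump}. On $\{R<U\}$, integration by parts therefore gives
\begin{align*}
\bar\varphi-\varphi&=K\varrho(\tau)s(\tau)-\int_R^\tau\varrho\,ds\\
&=\varrho(R)s(R)+\int_R^\tau s\,d\varrho-(1-K)\varrho(\tau)s(\tau).
\end{align*}
This has mean zero given $(F,C)$. Proposition~\ref{prop}(a) gives $\V_d-\Vsc\le E\{\kappa^2(\bar\varphi-\varphi)^2\}$.

After multiplication by $m$, all three terms are bounded. The second tends to zero, because $(g'/p)'/p$ is integrable while $sp$ is bounded with integral $O(1/m)$ over every interval. The third vanishes unless $0<U-R\le t/N$, an event whose probability tends to zero. Hence
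\[
m^2E\{\kappa^2(\bar\varphi-\varphi)^2\}\longrightarrow\frac1{12}E\int_0^t\frac{a_1}{p^2}\,dr
\le\frac1{12}E\Big[\Big\{\int_0^t(a_1+\alpha)^{1/3}dr\Big\}^3\Big].
\]
Since $m/M\to1$, letting $\alpha\to0$ proves \eqref{lim1}.

\emph{Fixed schedules.} Let $d$ be a fixed schedule with an exit assessment. Inverse probability weighting shows that $\V_d<\infty$. By the Riesz representation theorem, there is a function $\psi_d$ of $O_d$ with $E(\psi_d\mid F)=\psi_F$ and $E(\psi_d^2)=\V_d$.

Fix a gap $(v,v']$. For a patient censored at $u$ in this gap with no recurrence by $v$, let $y_z(u)$ be the value of $\psi_d$ when the exit reading is $z$. On $\{T>t,\ R=r\in(v,v')\}$,
\[
E(\psi_d\mid F)=\text{constant}+\int_v^ry_0\lambda_CG\,du+\int_r^{v'}y_1\lambda_CG\,du .
\]
The left side equals $\psi_F$, which does not depend on $r$, and $R$ has a positive density on this event. Differentiating in $r$ gives $y_0=y_1$ almost everywhere. Thus $\psi_d$ does not use the exit reading. By Proposition~\ref{prop}(a), removing that reading does not increase the bound, and it clearly cannot decrease it. The upper bound in \eqref{lim0} used fixed schedules, so the last claim follows. \qed

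\subsection{Proofs of Theorems~\ref{dr} and~\ref{an}}

Let $j^*$ be the number of routine times before $U$. Summation by parts shows that the sum in \eqref{estfun} equals
\[
W_{j^*}\tilde Q(U)-W_0\tilde\mu-\sum_{j=1}^{j^*}(W_j-W_{j-1})\tilde Q(v_j).
\]
Averaged over $\zeta$, $W_0$ has mean one, and $\delta\sum_{j=1}^Mf(v_j)/\lambda^\circ(v_j)$ has mean $\int_0^tf$ for every bounded $f$. The display therefore has conditional mean $\tilde\varphi-\tilde\mu$ given $(F,C)$, where
\[
\tilde\varphi=\tilde w(U)\tilde Q(U)-\int_0^U\tilde Q\,d\tilde w
=\xi+J\tilde w(U)\{\tilde Q(U)-\xi\}-\int_0^U(\tilde Q-\xi)\tilde\lambda\tilde w\,du .
\]
Since $\tilde Q=\xi$ after death, Assumption~\ref{a2} gives
\[
E(\tilde\varphi\mid F)=\xi+\int_0^tG\tilde w(\tilde Q-\xi)(\lambda_C-\tilde\lambda)\,du .
\]
Theorem~\ref{dr} now follows from $E\{Q^*(u)\mid B\}=E(\xi\mid B)$ and $E\{\tilde\mu(X,1)-\tilde\mu(X,0)\}-\theta=E\{\kappa(\tilde\mu-\mu)\}$.

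For Theorem~\ref{an}, let $\phi$ and $\hat\phi$ denote \eqref{estfun} at the true and estimated nuisance functions. Each is a finite sum of products of bounded factors. Given $F$, the times $v_1,\ldots,v_M$ and $C$ have bounded densities on $(0,t)$. The assumed convergence of the four norms therefore implies $\|\hat\phi-\phi\|=o_p(1)$. By Chebyshev's inequality given the training folds, the centred fold average of $\hat\phi-\phi$ is $o_p(n^{-1/2})$. Its mean is $o_p(n^{-1/2})$ by Theorem~\ref{dr} and the Cauchy--Schwarz inequality. The central limit theorem gives the stated limit with $\sigma^2=\var(\phi)$, and the $L_2$ convergence gives consistency of the sample variance.

Under Assumption~\ref{a4}, put $W(u)=W_j$ on $(v_j,v_{j+1}]$, so that $E\{W(u)\mid B\}=w(u)$. Lemma~\ref{step} with $k(u)=I(u\le C)W(u)$ gives
\[
\sigma^2=\var\{\mu(X,1)-\mu(X,0)\}+E\Big\{\kappa^2\int G\,E(W^2\mid B)\,d\nu\Big\}.
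\]
If $\lambda^\circ=\lambda_C$, then $W_j=\delta e^{x_{j+1}}/(e^\delta-1)$. Hence $E(W^2\mid B)=w^2(\delta/2)\coth(\delta/2)$, which proves (a) because $y\coth y$ increases from one.

For (b), put $f=\lambda_Cw/\lambda^\circ$ and $s(u)=\#\{1\le j\le M:v_j\le u\}-\Lambda^\circ(u)/\delta+\zeta-1/2$. For each $u$, almost surely,
\[
W(u)-w(u)=W_0-1+\delta\int_0^uf\,ds .
\]
Here $|W_0-1|\le\delta$ and $|s|\le1/2$, so integration by parts gives $|W-w|\le\delta(1+c_1)$. Therefore $G\,E(W^2\mid B)\le w\{1+\delta^2(1+c_1)^2\}$, and (b) follows from \eqref{vsc}. \qed

\end{document}
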